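\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Ac{{\cal A}}
\def\Cc{{\cal C}}
\def\Gc{{\cal G}}
\def\Lc{{\cal L}}
\def\Oc{{\cal O}}
\def\Pc{{\cal P}}
\def\Rc{{\cal R}}
\def\Sc{{\cal S}}
\def\eps{\varepsilon}
\def\loc{{\rm loc}}
\def\pf{\noindent{\bf Proof.} }
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}

\title{On the regularity beyond smooth fit \\ for optimal switching problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal switching for a nondegenerate diffusion, with Lipschitz data and
constant positive switching costs satisfying the triangle inequality. We ask how
much fractional differentiability the second derivatives of the value functions have.
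We prove that they are locally in $W^{s,p}$ for $sp<1/2$ in every dimension, and for
$sp\le 1/2$ in dimension one, where the bound is uniform in the costs. The threshold
$1/2$ is optimal as soon as there are three regimes, whereas it equals $1$ for the
classical obstacle problem. In dimension one, data of class $C^{k-1,1}$ give the
threshold $k/(k+1)$, again optimal from three regimes on. Still in dimension one,
the second derivatives have locally bounded variation when there are two regimes,
but this can fail with three regimes and $C^\infty$ data.
\end{abstract}

\noindent{\bf Key words:} Optimal switching, system of variational inequalities,
smooth fit, obstacle problem, fractional Sobolev regularity.

\medskip
\noindent{\bf MSC Classification (2020):} 60G40, 49L25, 35R35, 35B65.

\section{Introduction}

A controller runs a diffusion
\[
dX_t=b_{I_t}(X_t)\,dt+\sigma_{I_t}(X_t)\,dW_t
\]
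by choosing its regime $I_t\in\{1,\dots,d\}$. Regime $i$ yields profit at the rate
$f_i(X_t)$, and a change from $i$ to $j$ costs $g_{ij}>0$. Let $v_i(x)$ be the largest
expected discounted gain from the state $x$ and the regime $i$. For a nondegenerate
one-dimensional diffusion with Lipschitz data, Pham \cite{pha07} established the
smooth-fit property: each $v_i$ is $C^1$. The second derivative usually jumps at a
switching boundary. Our question is how many such jumps there can be at each scale,
that is, to which fractional Sobolev spaces the second derivatives belong.

For optimal stopping with smooth data the answer is classical. The solution of the
obstacle problem is locally in $W^{2+s,p}$ for $sp<1$ (Brezis \cite{bre71}), and its
Laplacian has locally bounded variation (Brezis and Kinderlehrer \cite{brekin74}).
These are the properties of a function whose second derivative has a single jump.
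For switching systems, $C^{1,1}$ regularity was obtained for smooth data by Evans and
Friedman \cite{evafri79} and Lenhart and Belbas \cite{lenbel83}. Aleksanyan \cite{ale16}
studied it for two regimes when switching back and forth may be free. In dimension one,
the switching regions have been described under structural assumptions, see
\cite{bayega10} and \cite{plz09}. We do not know of an earlier result which
determines the Sobolev threshold for switching systems.

We show that the classical threshold is lost with a third regime. Under the Lipschitz
hypotheses of \cite{pha07}, in any dimension and for any number of regimes,
\[
v_i\in W^{2+s,p}_\loc\qquad\mbox{whenever}\qquad sp<\frac12,
\]
and for $d\ge3$ this can fail for all $sp>1/2$. In dimension one the endpoint
$sp=1/2$ holds too, so that the value functions have exactly $5/2$ derivatives in $L^1$
in the worst case. The loss is caused by smooth fit itself. When two target regimes are
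equally attractive at a point and their values cross transversally, the obstacle has a
kink, and the controller has to wait on an interval around it. This effect was found by
D\'ecamps, Mariotti and Villeneuve \cite{dmv06} in an investment problem. Now two
$C^{2,1}$ functions can cross, with slopes differing by $r^2$, at about $1/r$ points
of a unit interval. Each crossing opens a waiting interval of length about $h=r^2$, and
so $v_i''$ makes $h^{-1/2}$ jumps of unit size at scale $h$.

The main difficulty is to show that the loss occurs only once. The obstacle of $v_i$
is built from other value functions, which may already have lost regularity in this way,
and this may be repeated along a chain of $d$ regimes. In dimension one we remove the
regimes one at a time, starting with the one of least curvature. We then sum over nodal
intervals, a device familiar from the work of Bourdaud and Meyer \cite{boumey91} on the
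map $u\mapsto|u|$. In higher dimension we find a class of functions which is stable
under solving the obstacle problem with a maximum of obstacles. Here we follow the
perturbation scheme of Campanato and Caffarelli, see \cite{cafcab95}, and use the measure
estimate for free boundaries of \cite{caf98}. The quantity that we iterate is the
integral of the square root of an excess, which also records the obstacles that
nearly touch the solution.

Section 2 states the assumptions and the results. Section 3 collects the properties of the
system of variational inequalities that we need. The estimates are proved in Section 4
for dimension one and in Section 5 for general dimension. Section 6 shows that the
thresholds are optimal.

\section{Problem formulation and main results}

The state space is $\R^n$ or, when $n=1$, an interval which the diffusions do not leave.
We write $\Oc$ for its interior, $W$ for an $n$-dimensional Brownian motion, and
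\[
a_i=\tfrac12\sigma_i\sigma_i^{\top},\qquad
\Lc_i\varphi=a_i:D^2\varphi+b_i\cdot D\varphi,\qquad i=1,\dots,d,
\]
where $a:M={\rm tr}(aM)$. The following assumptions are in force throughout.

\medskip
{\bf (H1)}\quad The maps $b_i$ and $\sigma_i$ are Lipschitz.

{\bf (H2)}\quad The matrix $a_i(x)$ is positive definite for all $x\in\Oc$ and all $i$.

{\bf (H3)}\quad The functions $f_i$ are Lipschitz.

{\bf (H4)}\quad $g_{ii}=0$, $g_{ij}>0$ for $i\ne j$, and $g_{il}\le g_{ij}+g_{jl}$ for all $i,j,l$.
\medskip

A control $\alpha$ is an increasing sequence of stopping times $\tau_l\to\infty$, which may be
infinite, together with regimes $\iota_l$ chosen at these times. Starting from $X_0=x$
and $\iota_0=i$, we set
\[
J(x,i,\alpha)={\mathbb E}\Big[\int_0^\infty e^{-\rho t}f_{I_t}(X_t)\,dt
-\sum_{l\ge1}e^{-\rho\tau_l}g_{\iota_{l-1}\iota_l}\Big],\qquad
v_i(x)=\sup_\alpha J(x,i,\alpha).
\]
As in \cite{pha07}, the discount rate $\rho>0$ is large enough in terms of the
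constants in {\bf (H1)}. When $b_i$ and $\sigma_i$ are constant and do not depend on $i$,
any $\rho>0$ will do.

From now on $0<s<1$ and $1\le p<\infty$. A function $F\in L^p(K)$ is in $W^{s,p}(K)$ if
\[
[F]_{s,p}^p=\int_K\int_K\frac{|F(x)-F(y)|^p}{|x-y|^{n+sp}}\,dx\,dy<\infty,
\]
and $v\in W^{2+s,p}$ means that $v\in W^{2,p}$ and $D^2v\in W^{s,p}$. Our results are the
following.

\begin{Theorem}\label{thmn}
Assume {\bf (H1)}--{\bf (H4)}. For any $n$ and $d$, each $v_i$ belongs to
$C^{1,1}_\loc(\Oc)$, and to $W^{2+s,p}_\loc(\Oc)$ whenever $sp<1/2$.
\end{Theorem}

\begin{Theorem}\label{thm1}
Assume {\bf (H1)}--{\bf (H4)} and $n=1$. Let $K\subset\Oc$ be a compact interval.
\begin{itemize}
\item[\rm(i)] $v_i\in W^{2+s,p}(K)$ whenever $sp\le1/2$.
\item[\rm(ii)] If all $b_j,\sigma_j,f_j$ are in $C^{k-1,1}_\loc(\Oc)$ for an integer
$k\ge1$, then $v_i\in W^{2+s,p}(K)$ whenever $sp<k/(k+1)$.
\item[\rm(iii)] If $d=2$, then $v_i''\in BV(K)$.
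\end{itemize}
In each case the norm is bounded independently of the costs $(g_{ij})$.
\end{Theorem}

\begin{Theorem}\label{thmex}
Let $n\ge1$, $d\ge3$ and $\rho>0$. Take $X=x+\sqrt2\,W$ on $\R^n$ in all regimes, and
$g_{ij}=1$ for $i\ne j$.
\begin{itemize}
\item[\rm(i)] For each integer $k\ge1$ there are bounded Lipschitz profits of class $C^{k-1,1}$
such that $v_3\notin W^{2+s,p}_\loc(\R^n)$ whenever $sp>k/(k+1)$.
\item[\rm(ii)] There are bounded Lipschitz profits of class $C^\infty$ such that
$\Delta v_3\notin BV_\loc(\R^n)$.
\end{itemize}
\end{Theorem}

The case $k=1$ shows that the number $1/2$ in Theorems \ref{thmn} and \ref{thm1} cannot
be increased. For $n\ge2$, we do not know whether the endpoint $sp=1/2$ holds, or
whether the bounds are uniform in the costs.

\section{The system of variational inequalities}

By \cite[Lemma 3.1 and Theorem 3.1]{pha07}, the functions $v_i$ are Lipschitz and are
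viscosity solutions in $\Oc$ of
\begin{equation}\label{sys}
\min\Big\{\rho v_i-\Lc_iv_i-f_i\;,\;v_i-\max_{j\ne i}(v_j-g_{ij})\Big\}=0.
\end{equation}
The proofs there do not depend on the dimension; see also \cite{tanyon93}. They bound
the Lipschitz constants independently of the costs. The same is true of the local bounds
on $|v_i|$, since the costs are nonnegative and one may never switch. Sections 3 to 5 use
nothing else about the control problem. We denote by
\[
\Cc_i=\Big\{x\in\Oc: v_i(x)>\max_{j\ne i}(v_j(x)-g_{ij})\Big\},\qquad \Sc_i=\Oc\setminus\Cc_i
\]
the continuation and switching regions. The next lemma is standard, and its proof is
recalled in the appendix.

\begin{Lemma}\label{lemC11}
Let $\Omega\subset\R^n$ be open, $\rho\ge0$, and $\Lc=a:D^2+b\cdot D$, where $a,b,f$ are locally
Lipschitz and $a$ is positive definite. Let $\phi_1,\dots,\phi_m\in C^{1,1}_\loc(\Omega)$, and let
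$u$ be a continuous viscosity solution of
\[
\min\big\{\rho u-\Lc u-f\;,\;u-\max_j\phi_j\big\}=0,
\]
locally Lipschitz unless $b=0$. Then $u\in C^{1,1}_\loc(\Omega)$, and the equation holds almost
everywhere. In $\{u>\max_j\phi_j\}$, $u$ is locally $C^{2,\beta}$ for all $\beta<1$.
\end{Lemma}

\begin{Lemma}\label{lemtri}
Let $x_0\in\Oc$, and number the regimes so that $v_1(x_0)\ge\dots\ge v_d(x_0)$. In an open ball around
$x_0$, $v_1$ solves $\rho v_1-\Lc_1v_1=f_1$, and each $v_i$, $i\ge2$, solves \eqref{sys} with the maximum
taken over $j<i$ only. Consequently, all $v_i$ are in $C^{1,1}_\loc(\Oc)$.
\end{Lemma}
\pf For $j>i$ we have $v_i>v_j-g_{ij}$ at $x_0$, hence near $x_0$. So these constraints can
be dropped. The last statement follows from Lemma \ref{lemC11} by induction on $i$.
\ep

We also recall \cite[Lemma 4.2]{pha07}, in a form convenient for us.

\begin{Lemma}\label{lempart}
For all $x\in\Oc$ and all $i$, there is $j$, possibly equal to $i$, such that $x\in\Cc_j$ and
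$v_i(x)=v_j(x)-g_{ij}$.
\end{Lemma}
\pf Among the $j$ with $v_i(x)=v_j(x)-g_{ij}$, take one for which $v_j(x)$ is largest.
Suppose that $v_j(x)=v_l(x)-g_{jl}$ with $l\neq j$. Then $v_l(x)>v_j(x)$, and {\bf (H4)} gives
$v_i(x)\le v_l(x)-g_{il}\le v_i(x)$. This contradicts the choice of $j$.
\ep

\section{The estimates in dimension one}

In this section $n=1$, and the constants $C$ do not depend on the costs. Set
\[
q_i=\frac{\rho v_i-b_iv_i'-f_i}{a_i}.
\]
Then $v_i''\le q_i$ a.e., with equality on $\Cc_i$. Two functions in $W^{2,1}$ have the same
second derivative a.e.\ on a level set of their difference. By Lemma \ref{lempart}, $v_i''(x)$ is therefore one of
the numbers $q_j(x)$ for almost every $x$. Hence $|v_i''|\le C$ on $K$, and the $q_i$ are bounded by
$C$ and Lipschitz with constant $C$ on $K$.

The key lemma says that, where the $q_i$ are nearly ordered, $v_i''$ nearly follows them
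with a bounded number of jumps.

\begin{Lemma}\label{lemkey}
There are constants $N_d$ and $C_d$, depending only on $d$, with the following property.
Let $J$ be a bounded open interval, and let $u_1,\dots,u_d\in W^{2,1}(J)$ satisfy
$u_i\ge u_j-g_{ij}$, where the $g_{ij}$ are real numbers and $g_{ii}=0$. Let $c_1,\dots,c_d\in L^1(J)$ be
totally ordered for the pointwise order, and let $0\le\eta\in L^1(J)$. Assume that for
all $i$ and almost all $x$:
\begin{itemize}
\item[\rm(a)] $u_i''(x)\le c_i(x)+\eta(x)$;
\item[\rm(b)] there is $j$ with $u_i(x)=u_j(x)-g_{ij}$ and $u_j''(x)\ge c_j(x)-\eta(x)$.
\end{itemize}
Then $J$ can be cut into at most $N_d$ intervals such that, for each of them, say $J'$, and
each $i$,
\[
\min_j\int_{J'}|u_i''-c_j|\;\le\;C_d\int_J\eta.
\]
\end{Lemma}
\pf We use induction on $d$. For $d=1$, take $N_1=C_1=1$. Let $d\ge2$, and suppose that $c_1$ is the smallest of
the $c_i$. By (b), $u_i''\ge c_1-\eta$ a.e.\ for all $i$. Together with (a), this gives
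$|u_1''-c_1|\le\eta$ and
\[
w_i''\ge-2\eta,\qquad\mbox{where }\ w_i=u_i-u_1+g_{i1}\ge0.
\]
For $i\ge2$, let $Y_i$ be the convex hull of the zeros of $w_i$ in $J$. The derivative $w_i'$ vanishes at these zeros,
so $w_i''$ has integral zero between any two of them. Thus $\int_{Y_i}|w_i''|\le4\int_J\eta$, and
\begin{equation}\label{hull}
\int_{Y_i}|u_i''-c_1|\le5\int_J\eta.
\end{equation}

Cut $J$ at the endpoints of $Y_2,\dots,Y_d$, and let $\tilde J$ be one of the at most $2d-1$ open
intervals obtained. Let $A$ be the set of $i\ge2$ with $\tilde J\subset Y_i$. On $\tilde J$, define
\[
\tilde c_i=c_1\ \ (i\in A),\qquad \tilde c_i=c_i\ \ (i\notin A),\qquad
\tilde\eta=\eta+\sum_{i\in A}|u_i''-c_1|.
\]
We check that the $d-1$ functions $u_2,\dots,u_d$ satisfy the hypotheses on $\tilde J$ with these data.
Condition (a) is clear. For $i\in A$, condition (b) holds with $j=i$. For $i\notin A$ we have $w_i>0$ on
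$\tilde J$, so the index $j$ given by (b) is not $1$. It is still suitable, because $\tilde c_j\le c_j$ and
$\tilde\eta\ge\eta$. Finally $\int_{\tilde J}\tilde\eta\le5d\int_J\eta$ by \eqref{hull}. The induction hypothesis
yields the result with $N_d=(2d-1)N_{d-1}$ and $C_d=5d\,C_{d-1}$.
\ep

\noindent{\bf Proof of Theorem \ref{thm1}.} Fix $i$, and set
$\omega(h)=\int_{K\cap(K-h)}|v_i''(x+h)-v_i''(x)|\,dx$ for $0<h\le|K|$. Since $v_i''$ is bounded,
\begin{equation}\label{omega}
[v_i'']_{s,p}^p\le C\int_0^{|K|}\frac{\omega(h)}{h^{1+sp}}\,dh.
\end{equation}
Moreover, for every function $\psi$ of bounded variation on $K$,
\begin{equation}\label{Kfun}
\omega(h)\le2\|v_i''-\psi\|_{L^1(K)}+h\,{\rm Var}_K(\psi).
\end{equation}

\noindent{\bf 1.} {\it Proof of} (i). For each pair $j<l$, consider the components $G$ of the open set
$\{x\in{\rm int}\,K:q_j(x)\ne q_l(x)\}$. Let $\Gc$ be the disjoint union of these families, so that
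$\sum_{G\in\Gc}|G|\le d^2|K|$. Fix $h$. Call $G$ {\it long} if $|G|^2>h$ or if $G$ shares an
endpoint with $K$, and {\it short} otherwise. The number $M$ of long components is at most
$d^2+\#\{G:|G|^2>h\}$. Let $\eta$ be the sum, over the short components, of the corresponding
functions $|q_j-q_l|1_G$. Since $q_j-q_l$ vanishes at the ends of a short component,
\[
\int_K\eta\le C\sum_{|G|^2\le h}|G|^2.
\]

Cut $K$ at the endpoints of the long components, and let $J$ be one of the open intervals obtained.
For each pair, either $q_j-q_l$ has a constant strict sign on $J$, or $|q_j-q_l|\le\eta$ on $J$.
Number the regimes by increasing $\int_Jq_j$. In both cases we get $q_j\le q_l+\eta$ on $J$ for
$j\le l$. Therefore the functions $c_l=\max_{j\le l}q_j$ are ordered and satisfy
$q_l\le c_l\le q_l+\eta$. By Lemma \ref{lempart}, Lemma \ref{lemkey} applies on $J$ to $v_1,\dots,v_d$.

We obtain a function $\psi$ on $K$, made of at most $N_d(2M+1)$ pieces, each bounded by $C$ and Lipschitz
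with constant $C$, such that $\|v_i''-\psi\|_{L^1(K)}\le N_dC_d\int_K\eta$. By \eqref{Kfun},
\[
\omega(h)\le C\Big(h+\sum_{G\in\Gc}\min(h,|G|^2)\Big).
\]
As $\int_0^\infty h^{-3/2}\min(h,|G|^2)\,dh=4|G|$, the integral in \eqref{omega} is at most $C$ for
$sp\le1/2$.

\medskip
\noindent{\bf 2.} {\it Proof of} (ii). For an integer $m\ge0$, write $F\in\Ac_m$ if $|F|\le C$ on $K$ and, for every integer
$N\ge1$, there is a piecewise polynomial $P$, with at most $CN$ pieces of degree at most $C$, such that
$\|F-P\|_{L^1(K)}\le CN^{-m}$. We show by induction that all $v_j''$ are in $\Ac_m$ for $m\le k$. For
$m=0$, take $P=0$. Suppose the claim true for some $m<k$.

If $F$ is Lipschitz and bounded by $C$, and $F'\in\Ac_m$, then $F\in\Ac_{m+1}$. Indeed, we may refine the partition so that the
pieces have length at most $|K|/N$, and then integrate $P$ on each piece, starting from the value of
$F$ at its left end. Hence $v_j'$ and $v_j$ are in $\Ac_{m+1}$. The functions $1/a_j$, $b_j/a_j$ and
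$f_j/a_j$ are $C^{k-1,1}$, so they are uniformly within $CN^{-k}$ of their Taylor polynomials on $N$ equal
intervals. It follows that $q_j\in\Ac_{m+1}$.

Let $c_j$ be the corresponding approximation of $q_j$, and $\eta=\sum_j|q_j-c_j|$. We can cut $K$ into at most $CN$
intervals on each of which the $c_j$ are polynomials and are totally ordered. Applying Lemma \ref{lemkey} on each
interval gives $v_j''\in\Ac_{m+1}$, which completes the induction.

Now take an approximation $P$ of $v_i''$ for $m=k$, and truncate it at $\pm\|v_i''\|_{L^\infty(K)}$. This does
not increase the error, and the resulting function has variation at most $CN$. Thus \eqref{Kfun} gives
$\omega(h)\le C(N^{-k}+Nh)$. With $N=\lceil h^{-1/(k+1)}\rceil$ we get $\omega(h)\le Ch^{k/(k+1)}$, and we conclude
by \eqref{omega}.

\medskip
\noindent{\bf 3.} {\it Proof of} (iii). For $d=2$ we have $v_1''=q_2\le q_1$ a.e.\ on $\Sc_1$, and so
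\[
v_1''=q_1-\sum_G(q_1-q_2)1_{G\cap\Sc_1}\qquad\mbox{a.e.\ on }K,
\]
where $G$ runs over the components of $\{x\in{\rm int}\,K:q_1(x)>q_2(x)\}$. On $G$ we have $v_1''\ge q_2\ge v_2''$. Hence the nonnegative
function $v_1-v_2+g_{12}$ is convex there, and its zero set $G\cap\Sc_1$ is an interval. The term indexed by
$G$ thus has variation at most $C|G|$, except for at most two components reaching $\partial K$, for which it is at
most $C$. The argument for $v_2$ is symmetric.
\ep

\section{The estimate in general dimension}

We denote by $B(x,r)$ the closed ball, $B_r=B(0,r)$, and by $\Pc$ the polynomials of degree at
most two. We say that $u$ solves the obstacle problem with data $(a,F;\phi_1,\dots,\phi_m)$ if it is
$C^{1,1}_\loc$ and
\begin{equation}\label{OP}
u\ge\max_j\phi_j,\qquad a:D^2u\le F\ \mbox{ a.e.},\qquad a:D^2u=F\ \mbox{ a.e.\ on }\{u>\max_j\phi_j\}.
\end{equation}
In a closed ball, this means that $u$ is continuous on the ball and is a solution in its interior.
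For continuous functions $u$ and $w\ge0$, set
\[
E(u;x,r)=\frac1{r^2}\min_{P\in\Pc}\max_{B(x,r)}|u-P|,\qquad
H(w;x,r)=\frac1{r^2}\Big(\max_{B(x,r)}w-2\min_{B(x,r)}w\Big)^+.
\]
The {\it excess} of a solution of \eqref{OP} is
\[
T(x,r)=E(u;x,r)+\sum_{j=1}^mH(u-\phi_j;x,r).
\]
We shall use the following elementary facts. Both $r^2E$ and $r^2H$ are Lipschitz for the uniform norm on $B(x,r)$, and
do not increase when the ball is replaced by a ball that it contains. The functional $H$ is subadditive in $w$. If
$H(w;x,r)=0$, then on $B(x,r)$ either $w>0$ or $w\equiv0$.

We first study the {\it model problem}, in which $a$ and $F$ are constant and the obstacles are in $\Pc$.
We write $\Delta_a=a:D^2$. In Lemmas \ref{lemone}--\ref{lemdecay}, the constants $C,c>0$ depend only on $n$,
$m$ and the ellipticity bounds of $a$. It is essential that they depend neither on $F$ nor on the obstacles.
The first lemma is a form of the classical measure estimate for the free boundary \cite{caf98}.

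\begin{Lemma}\label{lemone}
Let $w$ solve the model problem in $B_1$ with the single obstacle $0$. Then, for $0<t\le1/4$,
\[
\big|\{y\in B_{1/2}:H(w;y,t)>0\}\big|\le Ct.
\]
\end{Lemma}
\pf We may assume that $t$ is small. We have $\Delta_aw=F1_{\{w>0\}}$ a.e. Let $\mu=\min_{B_{7/8}}w$. By
Harnack's inequality and the interior gradient estimate,
\[
w+|Dw|\le C(\mu+|F|)\quad\mbox{on }B_{7/8}.
\]
If $F\le0$, the maximum principle gives $w\ge|F|(1-|x|^2)/(2\,{\rm tr}\,a)$, so that $|F|\le C\mu$. Thus, whenever
$F\le\mu$, we have $|Dw|\le C\mu$ on $B_{7/8}$, and the set in question is empty for small $t$.

Suppose now that $F>\mu$. Dividing by $F$, we may take $F=1$, and then $w\le C$ on $B_{7/8}$. We use the optimal regularity and the
nondegeneracy of solutions of the obstacle problem \cite{caf98}: $|D^2w|\le C$ on $B_{3/4}$, and
$\max_{B(z,t)}w\ge ct^2$ whenever $w(z)>0$ and $B(z,t)\subset B_1$. Since $w\ge0$, the first bound implies
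$|Dw|\le C\sqrt w$ on $B_{2/3}$, so $\sqrt w$ is Lipschitz there. We claim that
\begin{equation}\label{strip}
|G_\eps|\le C\eps,\qquad\mbox{where }\ G_\eps=\{x\in B_{2/3}:w(x)>0,\ |Dw(x)|<\eps\}.
\end{equation}
Indeed, $\partial_\nu w$ is Lipschitz on $B_{3/4}$, is $\Delta_a$-harmonic in $\{w>0\}$, and vanishes elsewhere. Test its equation with
the truncation of $\partial_\nu w$ at $\pm\eps$, multiplied by a cutoff function for $B_{2/3}$ supported in $B_{3/4}$. This gives
$\int_{G_\eps}|D\partial_\nu w|^2\le C\eps$. Summing over $\nu$ proves \eqref{strip}, as $|D^2w|\ge c$ in $\{w>0\}$.

Let $y\in B_{1/2}$ with $H(w;y,t)>0$. Since $\sqrt w$ is Lipschitz, $0<\max_{B(y,t)}w\le Ct^2$. Hence $|Dw|<Ct$ on $B(y,3t)$.
By nondegeneracy, $w\ge ct^2$ at some point of $B(y,2t)$, and so $w>0$ on a ball of radius $ct$ inside $B(y,3t)$. Thus
$|B(y,3t)\cap G_{Ct}|\ge ct^n$. Integrating over these $y$ and using \eqref{strip} gives the result.
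\ep

\begin{Lemma}\label{lempoly}
For $Q\in\Pc$ and $t>0$, we have $|\{y\in B_1:H(|Q|;y,t)>0\}|\le Ct$.
\end{Lemma}
\pf If $P$ is a polynomial of degree at most two in one variable and $\tau|P'(y)|>|P(y)|$, then $y$ is within $2\tau$ of a complex root of
$P$. We apply this, on the lines parallel to the axes, to $Q$ and to its first derivatives. Outside a
subset of $B_1$ of measure $C\tau$, we get
\[
|\partial_\nu Q|\le|Q|/\tau,\qquad|\partial_{\nu'}\partial_\nu Q|\le|Q|/\tau^2\qquad\mbox{for all }\nu,\nu'.
\]
Take for $\tau$ a large multiple of $t$. At such a point $y$, Taylor's formula gives $|Q-Q(y)|\le|Q(y)|/3$ on
$B(y,t)$. Therefore $H(|Q|;y,t)=0$.
\ep

\begin{Lemma}\label{lemgamma}
Let $U$ solve the model problem in $B_1$ with obstacles $P_1,\dots,P_m\in\Pc$, and set
\[
\Gamma_t=\{y\in B_{1/2}:H(U-P_j;y,t)>0\mbox{ for some }j\}.
\]
Then $|\Gamma_t|\le Ct\log(1/t)$ for $0<t\le1/4$.
\end{Lemma}
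\pf We may assume $t\le1/16$. Let $Z_R$ be the set of $z\in B_1$ such that $H(|P_j-P_l|;z,R)>0$ for some $j,l$. These sets
increase with $R$, and $|Z_R|\le CR$ by Lemma \ref{lempoly}.

Let $4t\le R\le1/4$ and $z\in B_{1/2}\setminus Z_R$. No difference $P_j-P_l$ changes sign in $B(z,R)$, so one obstacle,
say $P_j$, is the largest on the whole ball. There, $U-P_j$ solves a model problem with the single obstacle $0$.
For $y\in B(z,R/2)$ and every $l$,
\[
H(U-P_l;y,t)\le H(U-P_j;y,t)+H(P_j-P_l;y,t)=H(U-P_j;y,t).
\]
By Lemma \ref{lemone}, rescaled, we obtain
\begin{equation}\label{whit}
|\Gamma_t\cap B(z,R/2)|\le CtR^{n-1}.
\end{equation}

Take a maximal family of points of $B_{1/2}\cap(Z_{2R}\setminus Z_R)$ at mutual distances larger than $R/2$. The balls of radius
$R/4$ around them are disjoint and lie in $Z_{3R}$, so there are at most $CR^{1-n}$ points. The balls of radius $R/2$ around them cover the set.
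Hence \eqref{whit} gives $|\Gamma_t\cap(Z_{2R}\setminus Z_R)|\le Ct$. Likewise $|\Gamma_t\setminus Z_{1/4}|\le Ct$. We
sum over the dyadic $R\in[4t,1/4]$, and add $|Z_{8t}|\le Ct$.
\ep

The exponent $1/2$ appears in the next lemma. At distance $t$ from the singularities, a set of measure about $t$, the
excess at scale $\kappa$ is at most $\kappa/t^2$. Its square root thus receives about the same contribution from each dyadic $t$.

\begin{Lemma}\label{lemdecay}
Let $U$ be as in Lemma \ref{lemgamma}, and let $T$ be its excess. For $0<\kappa\le1/4$,
\[
\int_{B_{1/2}}T(y,\kappa)^{1/2}dy\le C\kappa^{1/2}\log^2(1/\kappa)\;T(0,1)^{1/2}.
\]
\end{Lemma}
\pf By homogeneity, it suffices to bound the integral by $C\kappa^{1/2}\log^2(1/\kappa)$ when $T(0,1)\le1$. We subtract the
same element of $\Pc$ from $U$ and from all $P_j$, and change $F$ accordingly. This preserves $T$, so we may assume that $|U|\le1$ on $B_1$.
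Let $\mu_j=\min_{B_1}(U-P_j)$. Then $\max_{B_1}(U-P_j)\le2\mu_j+1$, whence $|P_j|\le2\mu_j+2$ and
\begin{equation}\label{DP}
|DP_j|\le C(1+\mu_j)\quad\mbox{on }B_1.
\end{equation}

\noindent{\bf 1.} We show that $|DU|\le C$ on $B_{3/4}$, by Bernstein's method. At an interior point where $U=P_j$, we have
$\mu_j=0$ and $DU=DP_j$, so $|DU|\le C$ by \eqref{DP}. Integrating $\Delta_aU\le F$ against a fixed nonnegative test function
gives $F\ge-C$. Let $\zeta$ be a cutoff function, equal to $1$ on $B_{3/4}$ and supported in $B_{7/8}$. In the open set where
$U>\max_jP_j$, the derivatives of $U$ are $\Delta_a$-harmonic, and therefore
\[
\Delta_a(\zeta^2|DU|^2)\ge-C|DU|^2,\qquad
\Delta_a(U+1)^2=2aDU\cdot DU+2(U+1)F\ge c|DU|^2-C.
\]
For suitable $C_1$ and $C_2$, the function $\zeta^2|DU|^2+C_1(U+1)^2+C_2|x|^2$ is thus $\Delta_a$-subharmonic in this set.
It is at most $C$ on the contact set and on $\partial B_1$, hence everywhere.

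\medskip
\noindent{\bf 2.} We deduce that
\begin{equation}\label{crude}
T(y,t)\le C/t,\qquad y\in B_{1/2},\quad0<t\le1/4.
\end{equation}
For the term $E$ this follows from Step 1. By Step 1 and \eqref{DP}, the oscillation of $U-P_j$ on $B(y,t)$ is at most
$C_0(1+\mu_j)t$. If $C_0t\le1$, then
\[
t^2H(U-P_j;y,t)\le\big(C_0(1+\mu_j)t-\mu_j\big)^+\le C_0t.
\]
Otherwise, $t^2H(U-P_j;y,t)\le H(U-P_j;0,1)\le1\le C_0t$.

\medskip
\noindent{\bf 3.} Let $\kappa\le t\le1/4$ and $y\in B_{1/2}\setminus\Gamma_t$. Then all the terms $H$ in $T(y,\kappa)$ vanish. On $B(y,t)$, either
$U$ is one of the $P_j$, or $\Delta_aU=F$. In both cases, $U-P$ has $\Delta_a$-harmonic derivatives for every $P\in\Pc$, and interior estimates give
$|D^3U|\le CE(U;y,t)/t$ on $B(y,t/2)$. By Taylor's formula (or trivially, if $\kappa>t/2$) and \eqref{crude},
\begin{equation}\label{fine}
T(y,\kappa)\le C\frac\kappa t\,E(U;y,t)\le C\frac\kappa{t^2}.
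\end{equation}
Let $t_l=2^l\kappa$ for $0\le l\le L$, where $1/8<t_L\le1/4$. We use \eqref{crude} on $\Gamma_\kappa$, and \eqref{fine} on
each $\Gamma_{t_{l+1}}\setminus\Gamma_{t_l}$ and outside $\Gamma_{t_L}$. This gives
\[
\int_{B_{1/2}}T(y,\kappa)^{1/2}dy\le C\Big(\frac{|\Gamma_\kappa|}{\kappa^{1/2}}
+\sum_{l<L}|\Gamma_{t_{l+1}}|\frac{\kappa^{1/2}}{t_l}+\kappa^{1/2}\Big),
\]
and Lemma \ref{lemgamma} concludes the proof.
\ep

We return to general data. For an open set $\Omega$, let $\Rc(\Omega)$ be the class of $u\in C^{1,1}_\loc(\Omega)$ such that
\[
\int_KE(u;x,r)^{1/2}dx=O(r^\gamma)\quad\mbox{as }r\to0,
\]
for every compact $K\subset\Omega$ and every $\gamma<1/2$.

\begin{Proposition}\label{propR}
Let $u$ solve \eqref{OP} in $\Omega$, where $a$ and $F$ are locally Lipschitz and $a$ is positive definite. If
$\phi_1,\dots,\phi_m\in\Rc(\Omega)$, then $u\in\Rc(\Omega)$.
\end{Proposition}
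\pf Fix a ball $B(x_0,R+2r_0)\subset\Omega$ and $0<\gamma<1/2$. The constants now also depend on the data and on the bound for
$D^2u$ in this ball. Let $T$ be the excess of $u$.

\medskip
\noindent{\bf 1.} Let $r\le r_0$, $x\in B(x_0,R+r)$, and $e=\max_jE(\phi_j;x,r)$. Choose $P_j\in\Pc$ with
\[
\phi_j-2er^2\le P_j\le\phi_j\quad\mbox{on }B(x,r).
\]
Let $U$ solve the model problem in $B(x,r)$ with data $(a(x),F(x);P_1,\dots,P_m)$, and with $U=u$ on the boundary. It is given by Perron's
method, and is $C^{1,1}_\loc$ by Lemma \ref{lemC11}. As $D^2u$ is bounded, we have a.e.\ in the ball
$\Delta_{a(x)}u\le F(x)+Cr$, and also $\Delta_{a(x)}u\ge F(x)-Cr$ where $u>\max_j\phi_j$.

On the open set $\{U>u\}$, $U$ touches no obstacle, so $\Delta_{a(x)}(U-u)\ge-Cr$. On the open set
$\{u>U+2er^2\}$, $u$ touches no obstacle, so $\Delta_{a(x)}(u-U)\ge-Cr$. The maximum principle in these two sets yields
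\[
|u-U|\le C(e+r)r^2\quad\mbox{on }B(x,r).
\]
Hence the excesses of $u$ and $U$ on any ball $B(y,t)\subset B(x,r)$ differ by at most $C(e+r)r^2/t^2$. We apply Lemma
\ref{lemdecay} to $r^{-2}U(x+r\,\cdot)$, and obtain for $\kappa\le1/4$:
\begin{equation}\label{step}
\frac1{|B_{r/2}|}\int_{B(x,r/2)}T(y,\kappa r)^{1/2}dy\le
C\kappa^{1/2}\log^2(1/\kappa)\,T(x,r)^{1/2}+\frac C\kappa(e+r)^{1/2}.
\end{equation}

\noindent{\bf 2.} Set $\Phi(r)=r^{-\gamma}\int_{B(x_0,R+r)}T(x,r)^{1/2}dx$, and integrate \eqref{step} over
$x\in B(x_0,R+r)$. By Fubini's theorem, the left side becomes at least the integral of $T(\cdot,\kappa r)^{1/2}$ over
$B(x_0,R+r/2)$, which is at least $(\kappa r)^\gamma\Phi(\kappa r)$. Since $\phi_j\in\Rc(\Omega)$, the integral of $(e+r)^{1/2}$ is $O(r^\gamma)$.
Fix $\kappa$ so small that $C\kappa^{1/2-\gamma}\log^2(1/\kappa)\le1/2$. Then
\[
\Phi(\kappa r)\le\tfrac12\Phi(r)+C',\qquad0<r\le r_0.
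\]
The function $\Phi$ is bounded on $[\kappa r_0,r_0]$, and so it is bounded on $(0,r_0]$. As $E(u;\cdot,r)\le T(\cdot,r)$, the proof is complete.
\ep

\noindent{\bf Proof of Theorem \ref{thmn}.} The statement is local, so we work in a ball $\Omega$ given by Lemma \ref{lemtri}, with
the numbering of that lemma. The function $v_1$ is locally $C^{2,\beta}$ for all $\beta<1$. Thus $E(v_1;x,r)=O(r^\beta)$ locally uniformly, and
$v_1\in\Rc(\Omega)$. For $i\ge2$, $v_i$ solves \eqref{OP} with
\[
a=a_i,\qquad F=\rho v_i-b_i\cdot Dv_i-f_i,\qquad\phi_j=v_j-g_{ij}\quad(j<i),
\]
and $F$ is locally Lipschitz because $v_i\in C^{1,1}_\loc$. By Proposition \ref{propR} and induction, all $v_i$ are in $\Rc(\Omega)$.

Let $\delta_hv(x)=v(x+h)-v(x)$. Since $\delta_h^3$ vanishes on $\Pc$, we have
$|\delta_h^3v_i(x)|\le C|h|^2E(v_i;x,3|h|)$. Moreover $E(v_i;\cdot,\cdot)$ is locally bounded, so that $E^p\le CE^{1/2}$. Let
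$\zeta\in C^\infty_c(\Omega)$. By the Leibniz rule and $C^{1,1}$ regularity, $\delta_h^3(\zeta v_i)=\zeta\,\delta_h^3v_i+O(|h|^3)$.
Therefore, for $sp<\gamma<1/2$ and small $h$,
\[
\int_{\R^n}|\delta_h^3(\zeta v_i)|^pdx\le C|h|^{2p+\gamma}.
\]
It follows that $\int_{\R^n}|h|^{-n-(2+s)p}\,\|\delta_h^3(\zeta v_i)\|_{L^p}^p\,dh<\infty$. For a function in $L^p(\R^n)$, the finiteness of this
integral is equivalent to membership in $B^{2+s}_{p,p}=W^{2+s,p}$, see \cite[Section 2.5.12]{tri83}.
\ep

\section{Optimality of the thresholds}

\noindent{\bf Proof of Theorem \ref{thmex}.} All the functions below depend on the first coordinate only. It is
therefore enough to treat $n=1$, where $\Lc_i\varphi=\varphi''$.

\medskip
\noindent{\bf 1.} {\it The profits.} Let $r_m=1/(m\log^2(m+2))$, $m\ge1$. Then $\sum r_m<\infty$, while
$\sum r_m^\beta=\infty$ for all $\beta<1$. Choose disjoint intervals $(z_m-r_m,z_m+r_m)$ inside a bounded interval.
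Let $\theta\in C_c^\infty(-1,1)$ be odd and nonnegative on $[0,1)$, with $\theta(y)=y$ for $|y|\le1/2$. Set
\[
w(x)=\sum_m\lambda_mr_m\,\theta\Big(\frac{x-z_m}{r_m}\Big),
\]
where $\lambda_m=\eps r_m^{k+1}$ for (i), and $\lambda_m=\eps e^{-1/r_m}$ for (ii). The $l$-th derivative of the $m$-th term is
$O(\lambda_mr_m^{1-l})$. So $w$ has compact support, and is $C^{k+1,1}$ in case (i) and $C^\infty$ in case (ii). We fix
$\eps>0$ so small that $|w|\le1/4$, $|w''|\le1/4$, $\lambda_m\le r_m/4$ and $\rho\lambda_m^2\le1$. The profits
\[
f_1=\rho w-w'',\qquad f_2=-f_1,\qquad f_i=-1-\rho\quad(i\ge3)
\]
have the required regularity.

\medskip
\noindent{\bf 2.} {\it The waiting intervals.} Let $A_m$ be the least number such that
\[
\psi_m(y):=A_m\cosh(\sqrt\rho\,y)-1/\rho\;\ge\;\lambda_m|y|\qquad\mbox{for all }y\in\R.
\]
The two graphs are tangent at points $\pm t_m$ with $t_m>0$. We have $\psi_m''=1+\rho\psi_m$, and
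$0\le\psi_m\le\lambda_mt_m$ on $[-t_m,t_m]$. From $\lambda_m=\int_0^{t_m}\psi_m''$ we get first $t_m\le\lambda_m$,
then $1\le\psi_m''\le2$ on $[-t_m,t_m]$, and finally $t_m\ge\lambda_m/2$. In particular,
$|w(x)|=\lambda_m|x-z_m|$ for $|x-z_m|\le2t_m$. Define
\[
u(x)=\psi_m(x-z_m)\ \mbox{ if }|x-z_m|\le t_m,\qquad u(x)=|w(x)|\ \mbox{ elsewhere}.
\]
Then $u$ is a sum of $C^{1,1}$ functions with disjoint supports and second derivatives bounded by $2$, so $u\in C^{1,1}(\R)$. Also
$|w|\le u\le1/4$, and $\rho u-u''+1\ge0$ a.e., with equality where $u>|w|$.

\medskip
\noindent{\bf 3.} {\it Verification.} Let $V_1=w$, $V_2=-w$, and $V_i=u-1$ for $i\ge3$. These bounded functions satisfy
$\rho V_i-V_i''\ge f_i$ a.e., and $V_i\ge V_j-1$. It\^o's formula, which is valid for $C^{1,1}$ functions of a one-dimensional Brownian
motion, gives $J(x,i,\alpha)\le V_i(x)$ for every control. Equality holds for the following control. It never leaves the regimes $1$
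and $2$. From a regime $i\ge3$ it waits until $u=|w|$, and then moves to regime $1$ if $w\ge0$, and to regime $2$ otherwise.
Hence $v_i=V_i$.

\medskip
\noindent{\bf 4.} {\it Conclusion.} We have $v_3''\ge1$ on $(z_m,z_m+t_m)$, and $v_3''=0$ on $(z_m+t_m,z_m+2t_m)$. So $v_3''$ has
infinitely many jumps of size at least $1$ in a bounded interval $K$, which proves (ii). In case (i),
\[
[v_3'']_{s,p}^p\ge\sum_m\frac{t_m^2}{(2t_m)^{1+sp}}\ge c\sum_mr_m^{(k+1)(1-sp)}
\]
on $K$. The last series diverges when $(k+1)(1-sp)<1$, that is, when $sp>k/(k+1)$.
\ep

\begin{Remark}
{\rm In this example the components of $\Cc_3$ accumulate at a point of $\Sc_3$. This configuration is not among the
cases listed in Step 1 of the proof of \cite[Theorem 4.1]{pha07}. The statement of that theorem is not affected, and follows also
from Lemma \ref{lemtri}.}
\end{Remark}

\begin{Remark}
{\rm The function $u$ is the value of an optimal stopping problem with reward $\max(w,-w)$. On the other hand, $C^{2,1}$ functions
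belong to $\Rc$. Thus Proposition \ref{propR} and the example show that, for nondegenerate diffusions with Lipschitz data, $sp=1/2$ is
also the threshold for optimal stopping when the reward is a maximum of finitely many $C^{2,1}$ functions.}
\end{Remark}

\section*{Appendix: Proof of Lemma \ref{lemC11}}

All constants below are locally uniform. On a ball contained in $\{u>\max_j\phi_j\}$, the function $u$ coincides, by
comparison, with the classical solution of the linear Dirichlet problem. It is therefore locally $C^{2,\beta}$ there for all $\beta<1$.

Next, we check that $|a:D^2u|\le C$ in the viscosity sense. The lower order terms are bounded on test functions, since either $u$ is locally
Lipschitz or $b=0$. So the equation gives the upper bound everywhere, and the lower bound away from the contact set. A test function which touches $u$ from above at a
contact point also touches some $\phi_j$ from above. Its Hessian is then bounded from below, which gives the remaining case.

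Let $z$ be a point with $u(z)=\phi_j(z)$, and let $\ell$ be the affine function tangent to $\phi_j$ at $z$. For small $r$, the function
$u-\ell+Cr^2$ is nonnegative on $B(z,2r)$ and equals $Cr^2$ at $z$. The Harnack inequality for viscosity solutions
\cite[Theorem 4.3]{cafcab95} yields
\[
|u-\ell|\le Cr^2\quad\mbox{on }B(z,r).
\]
Now let $x$ be at a small distance $r>0$ from the contact set, and let $z$ be a nearest contact point. The interior Schauder estimate for $u-\ell$ in
$B(x,r)$ gives $|D(u-\ell)|\le Cr$ and $|D^2u|\le C$ on $B(x,r/2)$. Combining these bounds, we find at every point $x$ an affine
function $\ell_x$ such that $|u(y)-\ell_x(y)|\le C|y-x|^2$ for $y$ in a neighborhood of fixed size. Hence $u\in C^{1,1}_\loc$.
Finally, the equation holds at every point where $u$ is twice differentiable, and so almost everywhere.
\ep

\end{document}
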